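\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=black,citecolor=purple]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\mR{{\mathbb R}}
\def\mE{{\mathbb E}}
\def\mS{{\mathbb S}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cK{{\mathcal K}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cX{{\mathcal X}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\e{{\bf e}}
\def\bv{{\bf v}}
\def\bu{{\bf u}}
\def\ba{{\bf a}}
\DeclareMathOperator{\Spin}{Spin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\sn}[1]{\|#1\|_{\rm spin}}
\newcommand{\pp}[1]{\medskip\noindent\underline{\emph{#1}}:}

\begin{document}

\title{Smallest ground state energies of real multipartite $p$-spin models\\ -- a spin group view}
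\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

We study how small the ground state energy (GSE) of a multipartite $p$-spin model with real $n$-dimensional spherical spins can be when the couplings are chosen rather than sampled. For Gaussian couplings, the GSE divided by $\sqrt n$ grows like $\sqrt{p\log p}$. We construct $\pm1$ couplings for which it is at most $2\sqrt{n\log(9n)}$ for \emph{every} $p$. This determines, for each fixed $n$, the order in $p$ of the best rank-one approximation ratio of real tensors. The construction uses a Clifford algebra, and we prove that this structure is forced: a $\pm1$ tensor of bounded energy and large enough order contains a Clifford subtensor. As a result, beyond a non-explicit threshold $p_0(n)$ the smallest GSE over $\pm1$ couplings does not depend on $p$ and equals the value $\kappa_n$ of a min-max problem on the group $\Spin(n)$. We compute $\kappa_n$ for $n\le 8$ and show that $cn^{3/4}/\log n\le\kappa_n\le Cn\sqrt{\log n}$. In particular, the optimal Kahane--Salem--Zygmund constants of real Euclidean spaces tend to infinity with $p$, although they are eventually constant in each fixed dimension.

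\vspace*{0.25in} \noindent {\bf Index Terms: Multipartite $p$-spin models; Ground state energy; Injective norm; Clifford algebras}.

\section{Introduction}
\label{sec:back}

Mean field spin glass theory is mostly a theory of typical disorder. For the Sherrington--Kirkpatrick model \cite{SK75} the typical energy was predicted by Parisi \cite{Par79} and established by Guerra \cite{Gue03} and Talagrand \cite{Tal06}. Multipartite models, in which each of the $p$ interacting spin vectors has its own domain, took longer because they lack convexity. Their spherical ground state energy (GSE) was obtained through the works of Subag \cite{Sub23}, Dartois and McKenna \cite{DM24}, and Bates and Sohn \cite{BS25}. Stojnic \cite{Sto25} gave non-asymptotic upper and lower bounds for arbitrary spin sets and showed that they meet on spheres. The limiting values are $2$, $2.8700$, $3.5882,\dots$ for $p=2,3,4,\dots$, and they grow like $\sqrt{p\log p}$. General non-convex multi-species models have since been solved for centered Ising spins \cite{CIM26} and for spherical spins \cite{CM26}, and further bounds for large $p$ are given in \cite{DM26}.

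The lower bound of \cite{Sto25} shows that, in every dimension and for even $p$, the multipartite energy is at least $\sqrt p$ times the single-partite one. It is a Gaussian comparison, so it does not tell whether the growth in $p$ comes from the geometry of the spins or from the randomness of the couplings. This matters because the spherical GSE is the injective norm of the coupling tensor, and a main use of random tensors is to exhibit tensors whose injective norm is small. The multilinear Kahane--Salem--Zygmund inequality (see, e.g., \cite{Boas00}) provides $\pm1$ tensors of norm at most $C_p\sqrt n$, and random signs give $C_p=O(\sqrt{p\log p})$ \cite{TS14}. Similarly, the best rank-one approximation ratio \cite{Qi11}, which is the smallest quotient of the injective norm and the Frobenius norm on $(\mR^n)^{\otimes p}$, is known to satisfy \cite{LNSU18,KT24}
\begin{equation}\label{eq:known}
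 n^{-\frac{p-1}{2}}\le {\rm App}(p,n)\le C\sqrt{p\log p}\; n^{-\frac{p-1}{2}} .
\end{equation}
For $p\geq3$ the lower bound is attained exactly when $n\in\{1,2,4,8\}$, as a consequence of Hurwitz's theorem on composition algebras \cite{CKP99,LNSU18}. For $n>8$ we know of no published improvement of the factor $\sqrt{p\log p}$. For Ising spins, products of Hadamard matrices do remove the dependence on $p$ \cite{PR22}, following an idea that goes back to \cite{BH31}. That construction uses the fact that a diagonal matrix of signs is orthogonal, which has no counterpart for a spherical spin.

We show that for real spins of a fixed dimension the growth in $p$ is due to the randomness alone, and we find the exact optimum over $\pm1$ couplings when $p$ is large. Theorem \ref{thm:1} gives $\pm1$ couplings whose energy is $O(n\sqrt{\log n})$ for all $p$ and all real spin sets. Hence the factor $\sqrt{p\log p}$ in (\ref{eq:known}) can be replaced by $\sqrt{n\log n}$, and Gaussian couplings are asymptotically suboptimal as soon as $p$ is proportional to $n$. Theorem \ref{thm:2} is a converse. It implies that for $p\ge p_0(n)$ the smallest spherical GSE over all $2^{n^p}$ sign tensors equals a number $\kappa_n$ defined by $2^{n-1}$ signs and the group $\Spin(n)$. Theorem \ref{thm:3} shows that $\kappa_n$ exceeds the trivial bound $\sqrt n$ by a power of $n$, which can be read as a quantitative form of Hurwitz's theorem. Theorem \ref{thm:4} evaluates $\kappa_n$ for $n\le8$.

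The results have three limitations. The threshold $p_0(n)$ comes from Ramsey's theorem and compactness, so we obtain no lower bound for fixed $p$ and $n\to\infty$. The lower bounds apply to $\pm1$ couplings and to the wider class of $r$-regular couplings defined below, but not to all couplings of a given Frobenius norm. Finally, the growth exponent of $\kappa_n$ is only located between $3/4$ and $1$.

\section{Main results}
\label{sec:res}

Throughout, $n\ge2$, $\mS^n$ is the unit sphere of $\mR^n$, and $\e_1,\dots,\e_n$ is the standard basis. For a tensor $A\in(\mR^n)^{\otimes p}$ set
\begin{equation}\label{eq:phi}
 H_A(\x^{(1)},\dots,\x^{(p)})\triangleq\sum_{i_1,\dots,i_p=1}^n A_{i_1,\dots,i_p}\prod_{j=1}^p\x^{(j)}_{i_j},
 \qquad
 \varphi(A)\triangleq\max_{\x^{(j)}\in\mS^n}H_A(\x^{(1)},\dots,\x^{(p)}).
\end{equation}
The GSE on any other spin sets $\cS^{(j)}\subseteq\mS^n$ is at most $\varphi(A)$. Let $G$ have independent standard normal entries. With the scaling of \cite{Sto25} we compare
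\begin{equation}\label{eq:xi}
 \xi_{G}(p,n)\triangleq\frac{\mE\varphi(G)}{\sqrt n},\qquad
 \xi_{\pm}(p,n)\triangleq\min_{A_{i_1,\dots,i_p}=\pm1}\frac{\varphi(A)}{\sqrt n},\qquad
 \xi_{F}(p,n)\triangleq\min_{\|A\|_F^2\ge n^p}\frac{\varphi(A)}{\sqrt n}=n^{\frac{p-1}2}{\rm App}(p,n).
\end{equation}
We call the $p$ index positions \emph{legs}. A \emph{subtensor} is obtained by keeping some of the legs, in their original order, and fixing the indices on the others. This operation does not increase $\varphi$. Taking a subtensor with the largest mean square entry shows that $\xi_F$ and $\xi_\pm$ are nondecreasing in $p$ and that $1\le\xi_F\le\xi_\pm$.

We need a few standard facts about Clifford algebras \cite{LM89}. Let $\gamma_1,\dots,\gamma_n$ satisfy $\gamma_i^2=1$ and $\gamma_i\gamma_j=-\gamma_j\gamma_i$ for $i\ne j$. The increasing products $\gamma_S=\prod_{i\in S}\gamma_i$, $S\subseteq\{1,\dots,n\}$, form a basis of the real Clifford algebra. We declare this basis orthonormal and write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and the norm. Let $\cC$ be the subalgebra spanned by the $\gamma_S$ with $|S|$ even. Its dimension is $2^{n-1}$.

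Put $\gamma(\x)=\sum_i\x_i\gamma_i$. The compact group $\Spin(n)\subset\cC$ consists of the products of an even number of factors $\gamma(\x)$, $\x\in\mS^n$. It contains $\pm\gamma_S$ for every even $S$. For $\x\in\mS^n$, left multiplication by $\gamma(\x)$ is a symmetric involution. Hence the elements of $\Spin(n)$ act orthogonally on $\cC$ and have norm one.

Call $M\in\cC$ a \emph{sign vector} if its coordinates $M_S=\langle M,\gamma_S\rangle$, $|S|$ even, are all $\pm1$. Define
\begin{equation}\label{eq:kappa}
 \sn{M}\triangleq\max_{g\in\Spin(n)}\langle M,g\rangle,\qquad
 \kappa_n\triangleq\min_{M\ \text{sign vector}}\sn M,\qquad
 \kappa_n^*\triangleq\min_{|M|^2=2^{n-1}}\sn M\le\kappa_n .
\end{equation}
Finally, set $\sigma(\x)=\gamma_n\gamma(\x)$ and $\sigma_i=\sigma(\e_i)$, so that $\sigma_n=1$. The \emph{Clifford tensor} of order $p$ associated with $M$ is
\begin{equation}\label{eq:cliff}
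 A^{M,p}_{i_1,\dots,i_p}\triangleq\langle M,\sigma_{i_1}\cdots\sigma_{i_p}\rangle,
 \qquad\mbox{so that}\qquad
 H_{A^{M,p}}(\x^{(1)},\dots,\x^{(p)})=\langle M,\sigma(\x^{(1)})\cdots\sigma(\x^{(p)})\rangle .
\end{equation}
Each product $\sigma_{i_1}\cdots\sigma_{i_p}$ is a basis element up to sign. Therefore $A^{M,p}$ has $\pm1$ entries whenever $M$ is a sign vector.

The first theorem shows that the energy of these couplings stops growing at $p=n-1$.

\begin{theorem}\label{thm:1}
Let $n\ge2$ and $p\ge1$, and set $m=\min(p,n-1)$ and $D=mn-\binom m2$. For every $M\in\cC$,
\begin{equation}\label{eq:thm1a}
 \varphi(A^{M,p})\le\sn M,\qquad\mbox{with equality if } p\ge n-1 .
\end{equation}
Moreover, for every $\epsilon\in(0,1]$ there is a sign vector $M$ such that
\begin{equation}\label{eq:thm1b}
 \varphi(A^{M,p})\le\left(1-\frac{\epsilon^2}{2}\right)^{-m}\sqrt{2D\log\left(1+\frac2\epsilon\right)} .
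\end{equation}
In particular, for all $p$,
\begin{equation}\label{eq:thm1c}
 \sqrt n\,\xi_\pm(p,n)\le\kappa_n\le 2n\sqrt{\log(9n)} .
\end{equation}
\end{theorem}

\begin{proof}
The first part describes the set $\cG_p\triangleq\{\sigma(\x^{(1)})\cdots\sigma(\x^{(p)}):\x^{(j)}\in\mS^n\}\subseteq\Spin(n)$. The second part chooses $M$.

\pp{The set of products} We have $\gamma(\x)\gamma_n=\gamma_n\gamma(\x')$ with $\x'=(-\x_1,\dots,-\x_{n-1},\x_n)$. Moving all factors $\gamma_n$ to the left gives
\begin{equation}\label{eq:Gp}
 \cG_p=\left\{\gamma_n^p\,\gamma(\bv^{(1)})\cdots\gamma(\bv^{(p)}):\bv^{(j)}\in\mS^n\right\}.
\end{equation}
We claim that in (\ref{eq:Gp}) one may require
\begin{equation}\label{eq:Vj}
 \bv^{(j)}\in V_j\triangleq{\rm span}\left(\e_{\min(j,n)},\dots,\e_n\right).
\end{equation}
Let the unit vectors $\x,\y$ lie in a plane with orthonormal basis $\bu_1,\bu_2$, and let $\theta$ be the oriented angle from $\x$ to $\y$. Then
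\begin{equation}\label{eq:rot}
 \gamma(\x)\gamma(\y)=\cos\theta+\sin\theta\,\gamma(\bu_1)\gamma(\bu_2).
\end{equation}
So we may rotate $\x$ and $\y$ together inside the plane, without changing the product, until $\y$ is orthogonal to $\e_1$. Do this for the pairs of positions $(p-1,p),(p-2,p-1),\dots,(1,2)$, in that order. Afterwards $\bv^{(2)},\dots,\bv^{(p)}\in V_2$. Repeating the procedure on these vectors inside $V_2$, then inside $V_3$, and so on, proves the claim.

Since $\sigma(\e_n)=1$, the sets $\cG_p$ increase with $p$. By (\ref{eq:Gp}) for even $p$, their union is $\Spin(n)$. If $p\ge n-1$, then by (\ref{eq:Vj}) the last two vectors in an element of $\cG_{p+2}$ may be taken to be $\pm\e_n$. They contribute a sign, which can be absorbed into $\bv^{(1)}$. Thus $\cG_{p+2}\subseteq\cG_p$, and consequently $\cG_p=\Spin(n)$ for all $p\ge n-1$. Together with (\ref{eq:cliff}) this proves (\ref{eq:thm1a}). It also shows that $\cG_p=\cG_m$ for every $p$.

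\pp{Choice of the signs} For $j\le m$ take an $\epsilon$-net of the unit sphere of $V_j$ with at most $(1+2/\epsilon)^{n-j+1}$ points. Every unit vector of $V_j$ has inner product at least $1-\epsilon^2/2$ with some net point. Hence the convex hull of the net contains the ball of $V_j$ of radius $1-\epsilon^2/2$. By multilinearity,
\[
 \left(1-\frac{\epsilon^2}2\right)^m\varphi(A^{M,p})\le\max\left\langle M,\gamma_n^m\gamma(\bv^{(1)})\cdots\gamma(\bv^{(m)})\right\rangle,
\]
where the maximum is over at most $(1+2/\epsilon)^D$ tuples of net points. Let $M$ be a uniformly random sign vector. Each term on the right is then a Rademacher sum whose coefficient vector has norm one. The expected maximum of $N$ such sums is at most $\sqrt{2\log N}$, and (\ref{eq:thm1b}) follows.

The first inequality in (\ref{eq:thm1c}) follows from (\ref{eq:thm1a}). For the second, take $p=m=n-1$ and $\epsilon=m^{-1/2}$, and use $(1-\frac1{2m})^{-m}\le2$, $D\le n^2$ and $(1+2\sqrt m)^2\le9n$.
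\end{proof}

\begin{remark}
Multiplying the spins through norm-preserving bilinear maps is the idea behind the orthogonal tensors of \cite{LNSU18}. With Hurwitz--Radon matrices \cite{Sha00} it applies to any $n$, but the matrices have size about $2^{n/2}$, and the resulting bound is exponential in $n$. The bound (\ref{eq:thm1c}) is polynomial because the products fill only a group of dimension $\binom n2$, and the random signs are placed at the level of that group.
\end{remark}

The next corollary compares the construction with (\ref{eq:known}) and with Gaussian disorder.

\begin{corollary}\label{cor:1}
For every fixed $n\ge2$, the sequence $n^{\frac{p-1}2}{\rm App}(p,n)$ converges as $p\to\infty$ to a limit in $[1,2\sqrt{n\log(9n)}]$, while $\xi_G(p,n)\to\infty$. If $p,n\to\infty$ with $p/n\to\alpha\in(0,\infty)$, then
\begin{equation}\label{eq:cor1}
 \limsup\frac{\xi_\pm(p,n)}{\xi_G(p,n)}\le
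 \begin{cases}\sqrt{1-\alpha/2}, & \alpha\le1,\\[2pt] 1/\sqrt{2\alpha}, & \alpha\ge1.\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
The convergence follows from the monotonicity of $\xi_F$ and (\ref{eq:thm1c}). For the remaining claims we check that, uniformly in $n\ge2$,
\begin{equation}\label{eq:gauss}
 \mE\varphi(G)\ge(1-o(1))\sqrt{p(n-1)\log p}\qquad\mbox{as }p\to\infty .
\end{equation}
This is a standard packing estimate. If $R$ is a coordinate of a uniform point of $\mS^n$ and $k=pn$, then
\[
 \mE R^{2k}=\prod_{i=0}^{k-1}\left(1-\frac{n-1}{2i+n}\right)\le\left(1+\frac{2k}n\right)^{-\frac{n-1}2}\le p^{-\frac{n-1}2}.
\]
The correlation of $H_G$ at two configurations is the product of their $p$ overlaps. Fix $\delta\in(0,1)$. By Markov's inequality, a uniform configuration has correlation above $\delta$ with a given one with probability at most $\delta^{-2pn}p^{-p(n-1)/2}$. A maximal family of configurations with pairwise correlations at most $\delta$ therefore has size $N$ with $2\log N\ge p(n-1)(\log p-8\log\frac1\delta)$. By the Sudakov--Fernique inequality, $\mE\varphi(G)\ge(1-o(1))\sqrt{2(1-\delta)\log N}$. Since $\delta$ is arbitrary, (\ref{eq:gauss}) follows.

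On the other hand, (\ref{eq:thm1b}) with $\epsilon=(m\log m)^{-1/2}$ gives $\sqrt n\,\xi_\pm\le(1+o(1))\sqrt{D\log m}$ as $m\to\infty$. Here $m\le p$, and $D/(pn)$ tends to $1-\alpha/2$ if $\alpha\le1$ and to $1/(2\alpha)$ if $\alpha\ge1$.
\end{proof}

We now turn to the converse, which says that Clifford tensors appear inside every family of bounded energy.

\begin{theorem}\label{thm:2}
Fix $n\ge2$ and $\Lambda<\infty$. Consider a family of tensors $A\in(\mR^n)^{\otimes p}$, of unbounded orders $p$, all of which satisfy $\varphi(A)\le\Lambda$. Let $\cT_L$ be the closure of the set of their subtensors with $L$ legs. Then there is $M\in\cC$ such that
\begin{equation}\label{eq:thm2}
 A^{M,L}\in\cT_L\qquad\mbox{for every }L\ge1 .
\end{equation}
In particular, $\sn M\le\Lambda$.
\end{theorem}

\begin{proof}
Let $\cF$ be the free associative real algebra with unit on the letters $t_1,\dots,t_{n-1}$. Put $t_n=1$ and $t(\x)=\sum_{i=1}^n\x_it_i$. A linear functional $\psi$ on $\cF$ is determined by its values on words, and it defines the tensors $T_L(\psi)=(\psi(t_{i_1}\cdots t_{i_L}))_{1\le i_1,\dots,i_L\le n}$. Set
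\[
 \cX\triangleq\{\psi:\ T_L(\psi)\in\cT_L\mbox{ for every }L\ge1\}.
\]
Every tensor in $\cT_L$ has energy at most $\Lambda$. Hence
\begin{equation}\label{eq:bdd}
 |\psi(t(\x^{(1)})\cdots t(\x^{(L)}))|\le\Lambda\qquad\mbox{for }\psi\in\cX\mbox{ and }\x^{(j)}\in\mS^n,
\end{equation}
and $\cX$ is compact and metrizable under pointwise convergence. We show that $\cX$ is nonempty, that it carries a quadratic form for which the spins act isometrically, and that this forces the Clifford relations.

\pp{The set $\cX$ is nonempty} Fix $L$ and a member $A$ of the family. Its entries lie in $[-\Lambda,\Lambda]$. Divide this range into finitely many intervals of length at most $1/L$. Each set of $l\le L$ legs defines a subtensor, obtained by fixing all other indices to $n$. Color the set by recording the interval in which each entry of that subtensor lies. If the order of $A$ is large enough, Ramsey's theorem, applied for $l=1,\dots,L$ in turn, gives a set $J$ of $L$ legs whose $l$-subsets have the same color for each $l$.

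For $l\le L$ and $i_1,\dots,i_l<n$, let $\psi_L(t_{i_1}\cdots t_{i_l})$ be the entry of $A$ with $i_1,\dots,i_l$ on the first $l$ legs of $J$ and $n$ on all other legs. Let $\psi_L$ vanish on longer words. By the choice of $J$, moving $i_1,\dots,i_l$ to other legs of $J$ while keeping their order changes the entry by at most $1/L$. So for each $L'\le L$, the tensor $T_{L'}(\psi_L)$ is entrywise within $1/L$ of a subtensor of $A$. Any subsequential pointwise limit of $\psi_L$ as $L\to\infty$ belongs to $\cX$.

\pp{The spins act isometrically} A subtensor of a subtensor is a subtensor. Therefore the continuous maps $\psi\mapsto\psi(t_i\,\cdot)$ and $\psi\mapsto\psi(\cdot\,t_i)$ send $\cX$ to itself. Choosing $i$ uniformly from $\{1,\dots,n\}$ turns them into two commuting continuous affine maps on the probability measures on $\cX$. By the Markov--Kakutani theorem they have a common fixed point $\mu$. Define the positive semidefinite quadratic form
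\[
 q(b)\triangleq\int_\cX\psi(b)^2\,d\mu(\psi),\qquad b\in\cF .
\]
If $\y$ is uniform on $\mS^n$, then $\mE\y\y^T=I/n$, and the invariance of $\mu$ gives
\begin{equation}\label{eq:inv}
 \mE\,q(t(\y)b)=q(b)=\mE\,q(b\,t(\y)).
\end{equation}
Let $\y^{(1)},\y^{(2)},\dots$ be independent and uniform on $\mS^n$, and set $Z_k=q(t(\y^{(1)})\cdots t(\y^{(k)}))$. By the second equality in (\ref{eq:inv}) and by (\ref{eq:bdd}), $(Z_k)$ is a martingale with values in $[0,\Lambda^2]$. It therefore converges in $L^1$. By the first equality in (\ref{eq:inv}),
\[
 \mE\left(Z_{k+l}-Z_k\,\big|\,\y^{(k+1)},\dots,\y^{(k+l)}\right)=q\left(t(\y^{(k+1)})\cdots t(\y^{(k+l)})\right)-q(1).
\]
The right side has the law of $Z_l-q(1)$. Jensen's inequality yields $\mE|Z_l-q(1)|\le\mE|Z_{k+l}-Z_k|$, and the latter tends to zero as $k\to\infty$. Thus $Z_l=q(1)$ almost surely. By continuity,
\begin{equation}\label{eq:iso}
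 q\left(t(\x^{(1)})\cdots t(\x^{(l)})\right)=q(1)\qquad\mbox{for all }l\mbox{ and all }\x^{(j)}\in\mS^n .
\end{equation}

\pp{The Clifford relations} Let $\ba\in\mS^n$ be orthogonal to $\e_n$, and let $w,w'$ be words. Since $t(\e_n)=1$,
\[
 t\left(\frac{\e_n+\ba}{\sqrt2}\right)t\left(\frac{\e_n-\ba}{\sqrt2}\right)=\frac{1-t(\ba)^2}2 .
\]
By (\ref{eq:iso}), $q(ww')=q(w\,t(\ba)^2w')=q(1)$ and $q(w(1-t(\ba)^2)w')=4q(1)$. The parallelogram law then gives
\[
 q\left(w\left(1+t(\ba)^2\right)w'\right)=2q(1)+2q(1)-4q(1)=0 .
\]
Apply this with $\ba=\e_i$ and $\ba=(\e_i+\e_j)/\sqrt2$ for distinct $i,j<n$. There are countably many words, so $\mu$-almost every $\psi$ vanishes on the two-sided ideal generated by the elements $1+t_i^2$ and $t_it_j+t_jt_i$. Fix one such $\psi\in\cX$.

The quotient of $\cF$ by this ideal is spanned by the $2^{n-1}$ strictly increasing words. The elements $\sigma_1,\dots,\sigma_{n-1}$ satisfy the same relations and generate $\cC$, which has dimension $2^{n-1}$. Hence $t_i\mapsto\sigma_i$ identifies the quotient with $\cC$. So there is $M\in\cC$ with $T_L(\psi)=A^{M,L}$ for all $L$, which is (\ref{eq:thm2}). Finally, $\sn M=\varphi(A^{M,n-1})\le\Lambda$ by (\ref{eq:thm1a}).
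\end{proof}

\begin{remark}
The first step is modeled on the extraction of spreading models by Brunel and Sucheston \cite{BS74}. The last step is analogous to the classical derivation of the Hurwitz matrix equations from a composition formula \cite{Sha00}. Here no composition formula is assumed: the martingale argument produces one from boundedness.
\end{remark}

Theorem \ref{thm:2} allows $M=0$, so it gives a lower bound only when subtensors cannot be small. For $1\le r\le p$, call $A$ \emph{$r$-regular} if the entries of each of its subtensors with $r$ legs have mean square at least one. Tensors with $\pm1$ entries are $r$-regular for every $r$. Let $\xi_r(p,n)$ be the minimum of $\varphi(A)/\sqrt n$ over $r$-regular tensors. It is nondecreasing in $p$, and $\xi_F\le\xi_r\le\xi_\pm$.

\begin{corollary}\label{cor:2}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] For all $\Lambda$ and $L$, if $p$ is large enough in terms of $n,\Lambda,L$, then every $\pm1$ tensor $A\in(\mR^n)^{\otimes p}$ with $\varphi(A)\le\Lambda$ has a subtensor equal to $A^{M,L}$ for some sign vector $M$.
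\item[(ii)] There is $p_0(n)$ such that
\begin{equation}\label{eq:exact}
 \xi_\pm(p,n)=\frac{\kappa_n}{\sqrt n}\qquad\mbox{for all }p\ge p_0(n).
\end{equation}
\item[(iii)] For every $r$ one has $\lim_{p\to\infty}\xi_r(p,n)\ge\kappa_n^*/\sqrt n$, and $\lim_{r\to\infty}\lim_{p\to\infty}\xi_r(p,n)=\kappa_n^*/\sqrt n$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Suppose that there are counterexamples of unbounded order, and apply Theorem \ref{thm:2} to them. Their subtensors with a given number of legs form a finite set, so each $\cT_L$ consists of actual subtensors. Every basis element of $\cC$ is, up to sign, a product of the $\sigma_i$. Hence $M$ is a sign vector, and one of the counterexamples contains $A^{M,L}$. This is a contradiction.

(ii) By (\ref{eq:thm1c}), a minimizing $\pm1$ tensor $A$ has $\varphi(A)\le\kappa_n$. Apply (i) with $\Lambda=\kappa_n$ and $L=n-1$. For large $p$ it gives a sign vector $M$ with $\varphi(A)\ge\varphi(A^{M,n-1})=\sn M\ge\kappa_n$.

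(iii) If $i_1,i_2,\dots$ are independent and uniform in $\{1,\dots,n\}$, then $\sigma_{i_1}\cdots\sigma_{i_L}=\pm\gamma_{S_L}$, where $S_L$ is a random walk on the even sets under symmetric difference. The walk is symmetric and irreducible, and it stays in place with probability $1/n$. Its law therefore converges to the uniform one. For every $M\in\cC$ and every even $S$,
\begin{equation}\label{eq:mix}
 \lim_{L\to\infty}\mE\,M_{S\triangle S_L}^2=2^{1-n}|M|^2 .
\end{equation}
Apply Theorem \ref{thm:2} to minimizers for $\xi_r(p,n)$, $p\ge r$, with $\Lambda=\sqrt n\lim_p\xi_r(p,n)\le\kappa_n$. For $L\ge r$, the entries of any tensor in $\cT_L$ have mean square at least one. By (\ref{eq:thm2}) and (\ref{eq:mix}), $|M|^2\ge2^{n-1}$, and so $\Lambda\ge\sn M\ge\kappa_n^*$.

Conversely, let $M$ attain $\kappa_n^*$. A subtensor of $A^{M,p}$ with $r$ legs has mean square entry $\mE M^2_{S\triangle S_r}$, where $S$ depends on the fixed indices. By (\ref{eq:mix}) this is at least $1-\delta_r$, where $\delta_r\to0$ does not depend on $p$ or $S$. For large $r$ the tensor $(1-\delta_r)^{-1/2}A^{M,p}$ is then $r$-regular, and its energy is at most $(1-\delta_r)^{-1/2}\kappa_n^*$.
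\end{proof}

\section{Spin group energies}
\label{sec:spin}

Corollary \ref{cor:2} reduces the problem to the numbers $\kappa_n$ and $\kappa_n^*$, in which $p$ no longer appears. We treat large and small $n$ separately.

\subsection{Large dimensions}

Optimizing a single spin gives only $\kappa_n^*\ge\sqrt n$. The following theorem gains a power of $n$.

\begin{theorem}\label{thm:3}
Let $n\ge4$. For every $M\in\cC$,
\begin{equation}\label{eq:thm3a}
 \Big(\sum_{|T|=4}M_T^2\Big)^{1/2}\le\frac{55}{2}\,n^{5/4}\log n\;\sn M .
\end{equation}
Consequently,
\begin{equation}\label{eq:thm3b}
 \kappa_n\ge\kappa_n^*\ge\frac{n^{3/4}}{440\log n}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\cC_k$ be the span of the $\gamma_S$ with $|S|=k$. We write $X\in\cC_2$ as $X=\sum_{a<b}X_{ab}\gamma_a\gamma_b$ with an antisymmetric matrix $(X_{ab})$. Likewise, we extend the coordinates of $\omega\in\cC_4$ to a totally antisymmetric array $(\omega_{abcd})$. Two monomials of $X$ that share exactly one index anticommute. Hence
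\begin{equation}\label{eq:square}
 X^2=-|X|^2+X\wedge X,\qquad\mbox{where } X\wedge X\in\cC_4 \mbox{ and }
 \langle\omega,X\wedge X\rangle=\frac14\sum_{a,b,c,d}\omega_{abcd}X_{ab}X_{cd}.
\end{equation}
The proof has three parts. The first shows that every small element $B\in\cC_4$ is an average of elements $X\wedge X$. The second uses this to bound $\langle M,e^{zB}\rangle$, and the third extracts the derivative at $z=0$.

\pp{A one-sided eigenvalue bound} Fix $\omega\in\cC_4$, $\omega\ne0$. Let $\Omega$ be the symmetric $n^2\times n^2$ matrix with entries $\Omega_{(a,b),(c,d)}=\omega_{abcd}$. It has trace zero, so its largest eigenvalue $\lambda$ is positive. It annihilates symmetric $n\times n$ matrices, so its rank is at most $n^2/2$. Since $\lambda I-\Omega$ is positive semidefinite, there are real $n\times n$ matrices $Y^{(k)}$ with
\[
 \sum_kY^{(k)}_{ab}Y^{(k)}_{cd}=\lambda\delta_{ac}\delta_{bd}-\omega_{abcd}=\lambda\delta_{ac}\delta_{bd}+\omega_{acbd}.
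\]
Read this identity with row index $(a,c)$ and column index $(b,d)$. It says that $\sum_kY^{(k)}\otimes Y^{(k)}=\lambda\iota\iota^T+\Omega$, where $\iota$ is the $n\times n$ identity matrix viewed as a vector. We have $\Omega\iota=0$ and $\iota^T\iota=n$. Taking the trace of the cube gives
\begin{equation}\label{eq:krein}
 \lambda^3n^3+\tr\Omega^3=\sum_{j,k,l}\left(\tr\left(Y^{(j)}Y^{(k)}Y^{(l)}\right)\right)^2\ge0 .
\end{equation}
Let $\nu_i$ be the eigenvalues of $\Omega$. At most $n^2/2$ of them are positive, and none exceeds $\lambda$. From $\tr\Omega=0$ and (\ref{eq:krein}),
\[
 \sum_i|\nu_i|=2\sum_{\nu_i>0}\nu_i\le n^2\lambda,\qquad
 \sum_i|\nu_i|^3=2\sum_{\nu_i>0}\nu_i^3-\tr\Omega^3\le2n^3\lambda^3 .
\]
By the Cauchy--Schwarz inequality, $24|\omega|^2=\sum_i\nu_i^2\le\sqrt2\,n^{5/2}\lambda^2$, and so $\lambda\ge4n^{-5/4}|\omega|$.

An eigenvector for $\lambda$ is an antisymmetric matrix. Since $\sum_{a,b}X_{ab}^2=2|X|^2$, (\ref{eq:square}) gives
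\[
 \max_{|X|=1}\langle\omega,X\wedge X\rangle=\frac\lambda2\ge2n^{-5/4}|\omega| .
\]
This holds for every $\omega\in\cC_4$. By the separation theorem,
\begin{equation}\label{eq:ball}
 \left\{B\in\cC_4:|B|\le2n^{-5/4}\right\}\subseteq{\rm conv}\left\{X\wedge X:X\in\cC_2,\ |X|=1\right\}.
\end{equation}

\pp{Two heat semigroups} Let $\cK$ be the convex hull of $\Spin(n)$ in $\cC$. It is compact and closed under multiplication. For $X\in\cC_2$ we have $e^X\in\Spin(n)$; this follows from the normal form of an antisymmetric matrix and (\ref{eq:rot}). If $g$ is a standard normal variable, then $e^{sX^2}=\mE e^{\sqrt{2s}\,gX}\in\cK$ for $s\ge0$.

Fix $B\in\cC_4$ with $|B|\le2n^{-5/4}$. By (\ref{eq:ball}) and (\ref{eq:square}), each of $B-1$ and $-B-1$ is a finite convex combination of elements $X^2$. The Lie product formula then gives
\begin{equation}\label{eq:semi}
 e^{s(B-1)}\in\cK\quad\mbox{and}\quad e^{s(-B-1)}\in\cK\qquad\mbox{for all }s\ge0 .
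\end{equation}
Left multiplication by $B$ is symmetric, because $\gamma_d\gamma_c\gamma_b\gamma_a=\gamma_a\gamma_b\gamma_c\gamma_d$ for distinct indices. Left multiplication by an element of $\cK$ is a contraction. So (\ref{eq:semi}) places the spectrum of $B$ in $[-1,1]$.

Normalize $\sn M=1$. Then $|M_S|\le1$ for all even $S$, and so $|M|\le e^n$. The entire function $f(z)=\langle M,e^{zB}\rangle$ therefore satisfies
\begin{equation}\label{eq:growth}
 |f(x)|\le e^{|x|}\quad\mbox{for real }x,\qquad\qquad |f(x+iy)|\le e^{n+|x|}\quad\mbox{for real }x,y .
\end{equation}
The first bound comes from (\ref{eq:semi}), and the second from the spectral theorem.

\pp{The derivative at zero} On the half-disc $\{|z|<n,\ y>0\}$ write $z=x+iy=\rho e^{i\theta}$ and consider
\[
 U(z)\triangleq x\left(1-\frac{2\theta}\pi\right)+\frac2\pi\,y\log\frac n\rho+y+\frac{2n}\pi\arg\frac{n+z}{n-z}.
\]
The first two terms add up to $x-\frac2\pi{\rm Im}\,(z\log\frac zn)$. Hence $U$ is bounded and harmonic, and it extends continuously to the boundary except at $\pm n$. On the diameter, $U=|x|$.

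On the arc the last term equals $n$. There, for $\theta\le\pi/2$, we have $y=n\sin\theta\ge2\theta x/\pi$, and so $U\ge n+|x|$. The case $\theta\ge\pi/2$ is symmetric. By (\ref{eq:growth}) and the maximum principle for subharmonic functions that are bounded above, $\log|f|\le U$ on the half-disc.

Take $\rho=1/\log n\le0.73$. For $|z|=\rho$, the first and third terms of $U$ are at most $\rho$ each. The last term is at most $\frac{4n}\pi\,{\rm artanh}\frac\rho n\le2\rho$. The second term is at most $\frac2\pi(1+\rho\log\frac1\rho)\le\frac2\pi(1+\frac1e)$. Altogether $U<4$. Since $f(\bar z)=\overline{f(z)}$, we get $|f|\le e^4<55$ on the whole circle $|z|=\rho$. Cauchy's estimate gives
\[
 \langle M,B\rangle=f'(0)\le55\log n .
\]
Maximizing over $B$ proves (\ref{eq:thm3a}).

To obtain (\ref{eq:thm3b}), let $|M|^2=2^{n-1}$. For even $S$, the functional $u\mapsto\langle M,\gamma_Su\rangle$ has the same maximum over $\Spin(n)$ as $M$, and its coordinate at $T$ is $\pm M_{S\triangle T}$. Apply (\ref{eq:thm3a}) to it, square, and average over $S$. The left side averages to $\binom n4\ge(n/4)^4$. Hence $n^2/16\le\frac{55}2n^{5/4}\log n\,\sn M$, as claimed.
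\end{proof}

\begin{remark}
Inequality (\ref{eq:krein}) is an analogue for $4$-forms of the Krein condition for strongly regular graphs \cite{BV22}. Related third moment arguments give lower bounds on the second eigenvalue of a graph in \cite{RST23}. The last part of the proof is a variant of Sinclair's theorem \cite{Sin71} that the norm of a hermitian element of a Banach algebra equals its spectral radius. In our setting $e^{xB}$ may grow exponentially instead of staying bounded, and this is the source of the factor $\log n$.
\end{remark}

\subsection{Small dimensions}

\begin{theorem}\label{thm:4}
One has $\kappa_2=\sqrt2$, $\kappa_3=\kappa_4=2$, and $\kappa_5=\kappa_6=\kappa_7=\kappa_8=\sqrt8$.
\end{theorem}

\begin{proof}
Restricting all indices of a $\pm1$ tensor to a smaller range does not increase $\varphi$. By (\ref{eq:exact}), $\kappa_n$ is therefore nondecreasing in $n$. For $n=2,3$ the group $\Spin(n)$ is the whole unit sphere of $\cC$, and so $\kappa_n=2^{(n-1)/2}$.

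For $n=4,8$, identify $\mR^n$ with the quaternions or the octonions, as in \cite{LNSU18}. Let $H_A$ be the sum of the coordinates of the product $\x^{(1)}(\x^{(2)}(\cdots\x^{(p)}))$. Products of basis vectors are signed basis vectors, so $A$ has $\pm1$ entries. Products of unit vectors are unit vectors, so $\varphi(A)\le\sqrt n$. By (\ref{eq:exact}), $\kappa_4\le2$ and $\kappa_8\le\sqrt8$.

It remains to show $\kappa_5\ge\sqrt8$. For $n=5$ the algebra $\cC$ is that of the $2\times2$ quaternion matrices, the inner product is $\frac12{\rm Re}\tr(u^*v)$, and $\Spin(5)$ is the full unitary group ${\rm Sp}(2)$ \cite{LM89}. Let $s_1,s_2$ be the singular values of a sign vector $M$. Then $\frac12(s_1^2+s_2^2)=|M|^2=16$, and $\sn M=\frac12(s_1+s_2)\ge\frac12\sqrt{32}=\sqrt8$.
\end{proof}

\noindent\underline{\emph{\textbf{Numerical values from Theorem \ref{thm:4}}}}

\smallskip
Table \ref{tab:1} lists the resulting energies in the scaling (\ref{eq:xi}). They are exact for $p\ge p_0(n)$ and are upper bounds for every $p$. In each of these dimensions the Gaussian value $\xi_G(p,n)$ tends to infinity with $p$.

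\begin{table}[h]
\caption{Smallest spherical multipartite GSE over $\pm1$ couplings, $p\ge p_0(n)$}\vspace{.1in}
\centering
\def\arraystretch{1.2}
\begin{tabular}{||l||c|c|c|c|c|c|c||}\hline\hline
$n$ & $2$ & $3$ & $4$ & $5$ & $6$ & $7$ & $8$\\ \hline\hline
$\kappa_n^2$ & $2$ & $4$ & $4$ & $8$ & $8$ & $8$ & $8$\\ \hline
$\xi_\pm(p,n)$ & $1$ & $1.1547$ & $1$ & $1.2649$ & $1.1547$ & $1.0690$ & $1$\\ \hline\hline
\end{tabular}
\label{tab:1}
\end{table}

\subsection{Discussion}

The values in Table \ref{tab:1} are all close to one, which might suggest that $\xi_\pm$ is bounded by an absolute constant. The results above show that it is not.

\begin{corollary}\label{cor:3}
For $n\ge4$ and $p\ge p_0(n)$,
\[
 \frac{n^{1/4}}{440\log n}\le\xi_\pm(p,n)\le2\sqrt{n\log(9n)} .
\]
Consequently, the smallest constant $C_p$ such that for every $n$ some $\pm1$ tensor in $(\mR^n)^{\otimes p}$ has $\varphi(A)\le C_p\sqrt n$ tends to infinity with $p$.
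\end{corollary}

\begin{proof}
Combine (\ref{eq:thm1c}), (\ref{eq:exact}) and (\ref{eq:thm3b}). For each $n$ and all $p\ge p_0(n)$ we have $C_p\ge\kappa_n/\sqrt n$, and the right side is unbounded in $n$.
\end{proof}

So some growth in $p$ is unavoidable for $\pm1$ couplings if the dimension is allowed to vary, while in a fixed dimension the optimal energy saturates. In our construction the saturation occurs at $p=n-1$, when the products of the spins fill the spin group. We do not know whether the true optimum saturates at a comparable order, nor whether Gaussian couplings are asymptotically optimal for fixed $p\ge3$ and $n\to\infty$. The construction also relies on the spins being real, since $\gamma(\x)$ need not be an isometry for a complex unit vector $\x$. Within the regime studied here, two problems remain.

\begin{center}
\begin{tcolorbox}[title=Open questions:]
1) \emph{Is $\kappa_n=n^{1+o(1)}$, so that random signs are nearly optimal on the spin group?}

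\smallskip
2) \emph{Can regularity be dropped from Corollary \ref{cor:2}(iii), that is, does $\xi_F(p,n)$ converge to $\kappa_n^*/\sqrt n$ as $p\to\infty$?}
\end{tcolorbox}
\end{center}

\noindent A positive answer to the second question would be a density version of Theorem \ref{thm:2}. The obstacle is that Ramsey's theorem may select legs on which a general tensor has little mass.

\end{document}
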